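\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Subgaussian Partitions and a Short Proof of\\
Fast Spectral Hypergraph Sparsification}
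\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jambulapati, Liu, and Sidford that,
for $\eps\in(0,1]$, an $n$-vertex hypergraph of rank $r$ has a
$(1+\eps)$-approximate spectral sparsifier with $O(n\eps^{-2}\log n\log r)$
hyperedges, which can be found with high probability in nearly-linear time.
We keep their algorithm and replace its analysis. In place of covering estimates,
growth functionals, and generic chaining, we use partitions of a finite set
that minimize squared error plus entropy. The proof also removes the factor
$\log r$, giving $O(n\eps^{-2}\log n)$ hyperedges. Apart from textbook
inequalities, the only result we import is the standard fast estimation of
leverage scores, which is needed only for the running time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sparsifier replaces a sum of many terms by a reweighted sum of a few of them
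that has nearly the same value at every input. For a hypergraph $\cG=(V,E,v)$
with $n$ vertices, hyperedges $S\subseteq V$ of size at least two, and weights
$v\in\R^E_{\ge0}$, the sum of interest is the \emph{energy}
\[
 f_\cG(x)=\sum_{S\in E}v_S\max_{a,b\in S}(x_a-x_b)^2,\qquad x\in\R^V.
\]
Following Soma and Yoshida \cite{SY19}, a reweighted subhypergraph $\cH$ is a
\emph{$(1+\eps)$-approximate spectral sparsifier} of $\cG$ if
$(1+\eps)^{-1}f_\cH\le f_\cG\le(1+\eps)f_\cH$ everywhere. We say that $\cG$ has
\emph{rank} $r$ if no hyperedge has more than $r$ vertices.

For graphs, independent sampling by effective resistances gives sparsifiers with
$O(n\eps^{-2}\log n)$ edges \cite{SS11}, and the analysis is an application of
matrix concentration. A hypergraph energy is in general not a quadratic form,
so that tool does not apply directly. Jambulapati, Liu, and Sidford \cite{JLS23}
and, independently, Lee \cite{Lee23} obtained $O(n\eps^{-2}\log n\log r)$
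hyperedges through Talagrand's theory of growth functionals \cite{Tal14}. The
main theorem of \cite{JLS23} achieves this size in nearly-linear time. We prove
that theorem by elementary means, in the following stronger form.

\begin{theorem}[Hypergraph Sparsification]
\label{thm:hypergraph}
There is a randomized algorithm that takes an $n$-vertex hypergraph
$\cG=(V,E,v)$ of any rank and $\eps\in(0,1]$, runs in time
$\Ot(\sum_{S\in E}|S|)$, and with high probability in $n$ returns a
$(1+\eps)$-approximate spectral sparsifier of $\cG$ with $O(n\eps^{-2}\log n)$
hyperedges.
\end{theorem}

The algorithm is that of \cite{JLS23} with a smaller oversampling factor. Our
contribution is the proof that sampling succeeds. Its main tools are the
Pythagorean theorem, Jensen's inequality, and the fact that a random variable with
$q$ values has entropy at most $\log q$. The size bound $O(n\eps^{-2}\log n)$ was
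stated earlier by Liu and Zhang \cite{LZ26}, but their argument relies on an
inequality that is false in general; see Section~\ref{sec:related}.

\paragraph{Paper Organization.}
The rest of the introduction fixes notation, recalls the matrix formulation and
the sampling procedure, outlines the proof, and discusses earlier work.
Section~\ref{sec:compute} computes the sampling probabilities.
Section~\ref{sec:size} analyzes the sampling and deduces the main theorems.
Appendix~\ref{sec:gamma} concerns \cite{LZ26} and is not used in the proof.

\subsection{General Notation}

Logarithms are natural unless a base is shown. We write $\|\cdot\|$ for the
Euclidean norm, $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$ for a random scalar or vector $Y$,
and $z_+=\max\{z,0\}$. The vector $\vec1_a$ is the $a$th standard basis vector,
$\dagger$ is the pseudoinverse, $\nnz$ counts nonzero entries, and $\omega$ is
the exponent of matrix multiplication. Inequalities between functions are
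pointwise. Running times count arithmetic operations, and $\Ot$ suppresses factors
polylogarithmic in $n$ and the input size. \emph{With high probability in $n$}
means with probability at least $1-n^{-C}$ for any prescribed constant $C$, on
which the implied constants may depend. We assume $n\ge2$.

\subsection{Matrix Hypergraphs}

We work in the more general setting of \cite{JLS23}. A \emph{matrix hypergraph}
$\cG$ consists of a matrix $\mA\in\R^{m\times n}$ with rows $a_1,\dots,a_m$ and a
partition of $[m]$ into hyperedges $S_1,\dots,S_k$. Its energy is
\[
 f_\cG=\sum_{i\in[k]}f_i,\qquad f_i(x)=\max_{j\in S_i}\ip{a_j}{x}^2 .
\]
Hyperedge weights can be absorbed into the rows, and we discard zero rows.
Sparsifiers are defined as before. We let $r\ge2$ be an upper bound on the sizes
$|S_i|$, and say that $\cG$ \emph{has $D$ directions} if its rows lie on at most
$D$ lines through the origin. One can always take $D=m$. An ordinary hypergraph
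is the case in which a hyperedge $S$ has a row $\sqrt{v_S}(\vec1_a-\vec1_b)$ for
each pair $\{a,b\}\subseteq S$. It has $n^2$ directions, however many hyperedges
it contains.

\begin{theorem}[Matrix Hypergraph Sparsification]
\label{thm:matrix}
There is a randomized algorithm that takes a matrix hypergraph with
$\mA\in\R^{m\times n}$, $m\ge2$, and $\eps\in(0,1]$, runs in time
$\Ot(\nnz(\mA)+n^\omega)$, and with high probability in $n$ returns a
$(1+\eps)$-approximate spectral sparsifier with $O(n\eps^{-2}\log m)$ hyperedges.
\end{theorem}

This is \cite[Theorem 2]{JLS23}, again without the factor $\log r$.

\subsection{Overestimates and Sampling}

We need only the following property of the group leverage score overestimates of
\cite{JLS23}, so we take it as the definition.

\begin{definition}[Overestimates]
\label{def:over}
The numbers $\tau_1,\dots,\tau_k>0$ are \emph{$\nu$-overestimates} for $\cG$ if
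$\sum_i\tau_i\le\nu$ and there is a positive semidefinite quadratic form $Q$ on
$\R^n$ such that
\[
 Q\le f_\cG\qquad\text{and}\qquad f_i\le\tau_iQ\quad\text{for all }i\in[k].
\]
\end{definition}

\begin{algo}[$\mathtt{Subsample}(\cG,\tau,\rho)$ \cite{SS11,KKTY21,JLS23}]
\label{alg:sample}
Let $p_i=\min\{1,\rho\tau_i\}$. Independently for each $i\in[k]$, set
$\xi_i=1/p_i$ with probability $p_i$, and $\xi_i=0$ otherwise. Return the
hypergraph $\cH$ with energy $\sum_i\xi_if_i$.
\end{algo}

The expected number of surviving hyperedges is at most $\rho\nu$. We therefore
have two tasks: to compute $O(n)$-overestimates, and to show that
$\rho=O(\eps^{-2}\log(nD))$ suffices.

\subsection{Overview of the Partition Argument}

Choose coordinates in which $Q(x)=\|x\|^2$. Symmetrization reduces the second
task to bounding $\sum_is_ih_i(x)$ over all $x$ with
$\|x\|^2+\sum_ih_i(x)=1$, where the $s_i$ are random signs and the $h_i$ are
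rescaled hyperedge energies. Suppose that the bound fails for many sign vectors
$s$, and choose a violating point $X=X(s)$ for each. We reveal $s$ gradually
through a sequence of finer and finer partitions. The contribution of each step
to $\E\sum_is_ih_i(X)$ is at most the bias of the signs after the step times the
uncertainty in $(h_i(X))_i$ before it. One observation handles each factor.

First, we choose each partition to minimize the mean squared error in predicting
$X$ plus a multiple of the entropy revealed. Entropy is then spent only when the
error falls, and the error can fall by at most $1$ in total. This controls the
bias of the signs. Minimality also forces $X$ to be subgaussian on every cell,
since a heavy tail could profitably be split off.

Second, the numbers $h_i(X)$ have sum at most $1$, so we may use them as
probabilities. Pick $i$ accordingly and let $U$ be the direction that attains the
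maximum in $h_i(X)$. The uncertainty in all the $h_i(X)$ together is bounded by the
uncertainty in $X$ along the single direction $U$. A union bound over the values of
$U$ would cost $\log D$ at every step. We instead pay only for what the step
reveals about $U$, and these payments total at most $\log(D+1)$. The sizes of the
hyperedges play no role.

\subsection{Related Work}
\label{sec:related}

\paragraph{Hypergraph spectral sparsification.}
Earlier size bounds include $O(n^3\eps^{-2})$ \cite{SY19},
$O(nr^3\eps^{-2}\log n)$ \cite{BST19}, and $O(n\eps^{-4}\log^3n)$ \cite{KKTY21}.
For cuts alone, $O(n\eps^{-2}\log n)$ was proved in \cite{CKN20}. The works closest
to ours are \cite{JLS23,Lee23}, and our Theorem~\ref{thm:signs} takes the place of
\cite[Corollary 2.13]{Lee23}. Both proofs introduce an auxiliary distance, show that
it is approximately a metric with approximately convex balls, and combine two
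covering estimates to verify a growth condition. They then apply Talagrand's
growth functional theorem and generic chaining. Our argument still sums over
scales, but it needs none of these steps.

The July 2026 preprint \cite{LZ26} states that sparsifiers with
$O(n\eps^{-2}\log n)$ hyperedges exist, and stresses, as we do, that all hyperedges
draw on one small set of directions. Its proof rests on the estimate
$\gamma_2(B_2^d,\max_{u\in\cD}|\ip{u}{\cdot}|)=O(\sqrt{\log(2|\cD|)})$ for finite
sets $\cD$ of unit vectors \cite[Theorem 3 and Lemma 7]{LZ26}. This estimate fails
for the standard basis, where the left side is $\Omega(\log d)$
(Appendix~\ref{sec:gamma}). Theorem~\ref{thm:hypergraph} confirms the size bound
stated there by a different argument.

\paragraph{Sources of the method.}
Squared error plus entropy is the objective of entropy-constrained quantization
\cite{CLG89}. We use it in the manner of an energy increment argument, with an
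outcome similar to Eldan's low-entropy decompositions of measures \cite{Eld20}.
The telescoping of the squared error plays the role that uniform convexity plays
in \cite{Rud99,Tal14,JLS23,Lee23} and in van Handel's interpolation method
\cite{vH18}. Bounding the bias of a data-dependent choice by information follows
Russo and Zou \cite{RZ16}, and a multiscale version appears in \cite{AAV18}; see
\cite{Liu25,Zad26} for information-theoretic treatments of majorizing measures.
Charging errors to the entropy of a maximizing direction is adapted from the
analysis of Thompson sampling by Russo and Van Roy \cite{RV16}. The symmetrization
is the classical one of \cite{VC71}.

\section{Computing Overestimates}
\label{sec:compute}

This section reproves the algorithmic part of \cite{JLS23}. The iteration is
theirs and builds on \cite{CCLY19}. The only change is that the AM--GM inequality
replaces a convexity lemma. We use the same standard subroutine as they do.

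\begin{theorem}[Leverage score estimation \cite{SS11,KLP16,LMP13,CLMMPS15}]
\label{thm:lev}
Let $\mA\in\R^{m\times n}$ have nonzero rows $a_j$, let $w\in\R^m_{>0}$, and put
$\mM=\sum_jw_ja_ja_j^\top$. For any constant $C$, in time
$\Ot(\nnz(\mA)+n^\omega)$ one can compute numbers $R_j$ that with probability at
least $1-(mn)^{-C}$ satisfy
\[
 a_j^\top\mM^\dagger a_j\le R_j\le2\,a_j^\top\mM^\dagger a_j
 \qquad\text{for all }j\in[m].
\]
If each row is a multiple of some $\vec1_a-\vec1_b$, the time is $\Ot(m)$.
\end{theorem}

\begin{algo}[$\mathtt{Overestimate}(\cG)$ \cite{JLS23}]
\label{alg:over}
Let $T=\lceil\log_2r\rceil$, and let $w^{(1)}_j=1/|S_i|$ for $j\in S_i$.
For $t=1,\dots,T$, obtain $R^{(t)}$ from Theorem~\ref{thm:lev} with weights
$w^{(t)}$, and set
\[
 \sigma_i^{(t)}=\sum_{j\in S_i}w_j^{(t)}R_j^{(t)},\qquad
 w_j^{(t+1)}=w_j^{(t)}R_j^{(t)}/\sigma_i^{(t)}\qquad(i\in[k],\ j\in S_i).
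\]
Return $\tau_i=\frac2T\sum_{t=1}^T\sigma_i^{(t)}$ for $i\in[k]$.
\end{algo}

\begin{theorem}[Efficient Overestimates \cite{JLS23}]
\label{thm:over}
With high probability in $n$, one can compute $4n$-overestimates for a matrix
hypergraph in time $\Ot(\nnz(\mA)+n^\omega)$, and $16n$-overestimates for an
ordinary hypergraph in time $\Ot(\sum_{S\in E}|S|)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:over}. The $T$ calls to Theorem~\ref{thm:lev} dominate the
time, and with high probability they all succeed. Since
$\sum_jw_ja_j^\top\mM^\dagger a_j=\operatorname{rank}\mM\le n$, we have
$\sum_i\sigma_i^{(t)}\le2n$ for each $t$, and so $\sum_i\tau_i\le4n$.

Let $Q_t(x)=\sum_jw_j^{(t)}\ip{a_j}{x}^2$ and $Q=\frac1T\sum_{t=1}^TQ_t$. The
weights within each hyperedge sum to $1$, so $Q\le f_\cG$. Now fix $j\in S_i$.
Cauchy--Schwarz gives $\ip{a_j}{x}^2\le R_j^{(t)}Q_t(x)$ for every $t$, and the
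update rule gives
\[
 \prod_{t=1}^TR_j^{(t)}=\frac{w_j^{(T+1)}}{w_j^{(1)}}\prod_{t=1}^T\sigma_i^{(t)}
 \le2^T\prod_{t=1}^T\sigma_i^{(t)},
\]
because $w_j^{(T+1)}\le1$ and $w_j^{(1)}\ge1/r\ge2^{-T}$. Taking the geometric mean
over $t$ and applying AM--GM twice,
\[
 \ip{a_j}{x}^2\le2\Big(\prod_t\sigma_i^{(t)}\Big)^{1/T}
 \Big(\prod_tQ_t(x)\Big)^{1/T}\le\tau_iQ(x).
\]
Thus $f_i\le\tau_iQ$, which proves the first claim.

For an ordinary hypergraph we use stars, as in \cite{KKTY21,JLS23}. Fix a vertex
$c_S$ in each hyperedge $S$ and keep only the $|S|-1$ rows
$\sqrt{v_S}(\vec1_a-\vec1_{c_S})$ with $a\in S\setminus\{c_S\}$. The new hyperedge
energies satisfy $f_i'\le f_i\le4f_i'$. Hence $4n$-overestimates for the stars,
multiplied by $4$, are $16n$-overestimates for $\cG$ with the same $Q$. The last
sentence of Theorem~\ref{thm:lev} gives the running time.
\end{proof}

\section{Size Bound from Subgaussian Partitions}
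\label{sec:size}

The goal of this section is the following guarantee for Algorithm~\ref{alg:sample}.

\begin{theorem}[Sampling]
\label{thm:sampling}
There is an absolute constant $C_1$ with the following property. Let $\cG$ be a
matrix hypergraph on $\R^n$ with $D$ directions and overestimates $\tau$. Let
$\eps\in(0,1]$, $L\ge\log(3nD)$, and $\rho\ge C_1\eps^{-2}L$. Then with probability
at least $1-4e^{-L}$, the output $\cH$ of $\mathtt{Subsample}(\cG,\tau,\rho)$
satisfies $|f_\cH-f_\cG|\le\eps f_\cG$.
\end{theorem}

We will deduce it from a statement about random signs. We make no attempt to
obtain good constants.

\begin{theorem}[Random Signs]
\label{thm:signs}
Let $\cD$ be a nonempty set of at most $D$ unit vectors in $\R^n$, let $\delta>0$,
and let $h=(h_1,\dots,h_k)$, where
\[
 h_i(x)=\max_{u\in\cD}c_{i,u}\ip{u}{x}^2,\qquad 0\le c_{i,u}\le\delta^2 .
\]
If $L\ge\log(3nD)$ and $s$ is uniform in $\{\pm1\}^k$, then with probability at
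least $1-e^{-L}$,
\begin{equation}
\label{eq:signs}
 \ip{s}{h(x)}\le700\,\delta\sqrt L\,\Big(\|x\|^2+\sum_ih_i(x)\Big)
 \qquad\text{for all }x\in\R^n.
\end{equation}
\end{theorem}

Let $\Omega\subseteq\{\pm1\}^k$ be the set on which \eqref{eq:signs} fails, and
suppose for contradiction that $|\Omega|>e^{-L}2^k$. For each $s\in\Omega$ choose
a violating point $X=X(s)$. By homogeneity we can arrange that
\begin{equation}
\label{eq:witness}
 \|X\|^2+\sum_ih_i(X)=1\qquad\text{and}\qquad\ip{s}{h(X)}>700\,\delta\sqrt L .
\end{equation}
\emph{Until Theorem~\ref{thm:signs} is proved, $s$ is uniform on $\Omega$.}
We will show that $\E\ip{s}{h(X)}\le700\,\delta\sqrt L$. Note that $L\ge1$.

\subsection{Constructing the Partitions}

For a partition $\cP$ of $\Omega$, let $\cP(s)$ be the cell containing $s$, and define
\[
 \err(\cP)=\E\big\|X-\E[X\mid\cP]\big\|^2,\qquad
 \ent(\cP)=\E\log\frac{2^k}{|\cP(s)|}.
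\]

\begin{definition}[The Partitions]
Let $\cP_{-1}=\{\Omega\}$. For $N\ge0$, put $\lambda_N=4^NL$ and let $\cP_N$ minimize
\[
 \err(\cP)+\ent(\cP)/\lambda_N
\]
over all partitions $\cP$ that refine $\cP_{N-1}$, including $\cP_{N-1}$ itself.
\end{definition}

We write $\E_N$ for expectation conditional on the cell $\cP_N(s)$, and set
$Z_N=\E_NX$, $\err_N=\err(\cP_N)$, and $\ent_N=\ent(\cP_N)$. Initially
$\err_{-1}\le1$ and $\ent_{-1}\le L$. We use minimality twice, comparing $\cP_N$
first with a finer partition and then with a coarser one.

\begin{lemma}[Cells are subgaussian]
\label{lem:subg}
For $N\ge0$ and $\|u\|\le1$, on every cell of $\cP_N$,
\[
 \E_N\exp\big(\lambda_N\ip{u}{X-Z_N}^2/2\big)\le e^2 .
\]
In particular, $\E_N\ip{u}{X-Z_N}^2\le4/\lambda_N$ and $\err_N\le4n/\lambda_N$.
\end{lemma}

\begin{proof}
Fix a cell $P$ and $z>0$. Let $B=\{s\in P:\ip{u}{X-Z_N}\ge z\}$ and
$\theta=|B|/|P|$. We have $\theta<1$ because $X-Z_N$ has mean zero on $P$.
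If $\theta>0$, split $P$ into $B$ and $P\setminus B$. The mean of $X$ on $B$ is at
distance at least $z$ from its mean on $P$, so by the Pythagorean theorem $\err$
falls by at least $\Pr[P]\,\theta z^2$. Meanwhile $\ent$ rises by
\[
 \Pr[P]\Big(\theta\log\frac1\theta+(1-\theta)\log\frac1{1-\theta}\Big)
 \le\Pr[P]\,\theta\log\frac e\theta .
\]
Minimality gives $\lambda_Nz^2\le\log(e/\theta)$, that is,
$\theta\le e^{1-\lambda_Nz^2}$. The same bound holds for $-u$. So
$Y=\exp(\lambda_N\ip{u}{X-Z_N}^2/2)$ satisfies
$\Pr[Y\ge y\mid P]\le\min\{1,2e/y^2\}$ for $y>0$, and integrating yields
$\E[Y\mid P]\le2\sqrt{2e}<e^2$. The second claim follows by Jensen's inequality,
and the third by summing over an orthonormal basis.
\end{proof}

As $\Omega$ is finite, the partitions eventually stop changing. Since
$\err_N\to0$, we have $Z_N=X$ for all large $N$.

\begin{lemma}[Little entropy is spent]
\label{lem:budget}
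The numbers $b_N=\sqrt{\ent_N/\lambda_N}$ satisfy
\[
 b_0^2\le2,\qquad\sum_{N\ge0}b_N^2\le3,\qquad\sum_{N\ge0}b_N\le18\sqrt L .
\]
\end{lemma}

\begin{proof}
Comparing $\cP_N$ with $\cP_{N-1}$ gives
\begin{equation}
\label{eq:compare}
 \ent_N\le\ent_{N-1}+\lambda_N(\err_{N-1}-\err_N).
\end{equation}
Hence $b_0^2\le2-\err_0$, and $b_N^2\le\frac14b_{N-1}^2+\err_{N-1}-\err_N$ for
$N\ge1$. Adding these shows that $\frac34\sum_{N\le K}b_N^2\le2$ for every $K$.
This proves the first two claims.

By \eqref{eq:compare} and Lemma~\ref{lem:subg}, $\ent_N\le\ent_{N-1}+16n$ for
$N\ge1$. Therefore $b_N^2\le(2+16nN)4^{-N}\le18n2^{-N}$. Take
$K=\lceil\log_2n\rceil\le2L$. The terms $b_N$ with $N\ge K$ sum to at most
$\sqrt{18}/(1-2^{-1/2})\le15$. By Cauchy--Schwarz, the others sum to at most
$\sqrt{3K}\le3\sqrt L$.
\end{proof}

Entropy limits the bias of the signs through the standard level-one inequality.

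\begin{lemma}[Bias of the signs]
\label{lem:bias}
For $N\ge0$ we have $\|\E_Ns\|_{L^2}\le\sqrt{2\lambda_N}\,b_N$.
\end{lemma}

\begin{proof}
Let $y$ be the mean of $s$ on a cell $P$. By Jensen's inequality,
\[
 e^{\|y\|^2}\le\frac1{|P|}\sum_{s\in P}e^{\ip{y}{s}}
 \le\frac{2^k}{|P|}\prod_i\cosh y_i\le\frac{2^k}{|P|}e^{\|y\|^2/2}.
\]
Thus $\|y\|^2\le2\log(2^k/|P|)$. Averaging over cells gives
$\E\|\E_Ns\|^2\le2\,\ent_N$.
\end{proof}

\subsection{The Maximizing Direction}

Let $u_i(x)\in\cD$ attain the maximum in $h_i(x)$. For $u=u_i(x)$ and any $y$,
\[
 h_i(x)-h_i(y)\le c_{i,u}\big(\ip{u}{x}^2-\ip{u}{y}^2\big)
 \le2c_{i,u}\ip{u}{x}\ip{u}{x-y},
\]
and therefore
\begin{equation}
\label{eq:gradient}
 (h_i(x)-h_i(y))_+^2\le4\delta^2\,h_i(x)\,\ip{u_i(x)}{x-y}^2 .
\end{equation}
We now enlarge the probability space by one random vector $U$. Given $s$, choose
$i\in[k]$ with probability $h_i(X)$ and set $U=u_i(X)$. With the remaining
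probability, which is nonnegative by \eqref{eq:witness}, set $U=0$. Define
\[
 q_N(u)=\Pr[U=u\mid\cP_N],\qquad I_N=\E\log\frac{q_{N+1}(U)}{q_N(U)} .
\]
In terms of Shannon entropy, $I_N=H(U\mid\cP_N)-H(U\mid\cP_{N+1})$. Conditioning
does not increase entropy, and $U$ takes at most $D+1$ values, so
\begin{equation}
\label{eq:info}
 I_N\ge0\qquad\text{and}\qquad\sum_{N\ge0}I_N\le\log(D+1)\le L .
\end{equation}

\begin{lemma}[One step along $U$]
\label{lem:step}
For $N\ge0$ we have
$\|\ip{U}{Z_{N+1}-Z_N}\|_{L^2}\le2(1+\sqrt{I_N})/\sqrt{\lambda_N}$.
\end{lemma}

\begin{proof}
This is the usual change of measure argument. Put
$Y(u)=\exp(\lambda_N\ip{u}{Z_{N+1}-Z_N}^2/2)$. Since
$Z_{N+1}-Z_N=\E_{N+1}[X-Z_N]$, Lemma~\ref{lem:subg} and Jensen's inequality give
$\E_NY(u)\le e^2$ for each fixed $u\in\cD\cup\{0\}$. Conditioning on $\cP_{N+1}$,
and then on $\cP_N$, we get
\[
 \E\Big[Y(U)\frac{q_N(U)}{q_{N+1}(U)}\Big]\le\E\sum_uq_N(u)Y(u)\le e^2 .
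\]
By concavity of the logarithm,
$\frac{\lambda_N}2\E\ip{U}{Z_{N+1}-Z_N}^2-I_N\le2$. The claim follows because
$\sqrt{4+2I_N}\le2(1+\sqrt{I_N})$.
\end{proof}

\begin{lemma}[Remaining uncertainty]
\label{lem:residual}
For $N\ge0$,
\[
 \|h(X)-\E_Nh(X)\|_{L^2}\le\frac{4\delta}{\sqrt{\lambda_N}}
 \Big(3+\sum_{j\ge0}2^{-j}\sqrt{I_{N+j}}\Big).
\]
\end{lemma}

\begin{proof}
Given $(s,U)$, draw $s'$ uniformly from the cell $\cP_N(s)$, and let $X'=X(s')$.
Conditionally on the cell, $X'$ is a copy of $X$ independent of $(X,U)$. By the
symmetry between $X$ and $X'$, then \eqref{eq:gradient} and the definition of $U$,
\begin{align*}
 \E\|h(X)-\E_Nh(X)\|^2&=\tfrac12\E\|h(X)-h(X')\|^2\\
 &=\E\sum_i(h_i(X)-h_i(X'))_+^2\le4\delta^2\,\E\ip{U}{X-X'}^2 .
\end{align*}
Write $X-X'=(Z_N-X')+\sum_{j\ge0}(Z_{N+j+1}-Z_{N+j})$. Conditional independence
and Lemma~\ref{lem:subg} give $\|\ip{U}{Z_N-X'}\|_{L^2}\le2/\sqrt{\lambda_N}$.
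Lemma~\ref{lem:step} bounds the other terms. As $\lambda_{N+j}=4^j\lambda_N$, the
triangle inequality yields
\[
 \|\ip{U}{X-X'}\|_{L^2}\le\frac2{\sqrt{\lambda_N}}
 \Big(1+\sum_{j\ge0}2^{-j}\big(1+\sqrt{I_{N+j}}\big)\Big).\qedhere
\]
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $\phi_N=\E_Nh(X)$, so that $\phi_N=h(X)$ for all large $N$. Since $\phi_N$ is
constant on the cells of $\cP_N$,
\[
 \E\ip{s}{h(X)}=\E\ip{\E_0s}{\phi_0}
 +\sum_{N\ge0}\E\ip{\E_{N+1}s}{\phi_{N+1}-\phi_N}.
\]
By \eqref{eq:witness}, $\|h(X)\|^2\le\max_ih_i(X)\cdot\sum_ih_i(X)\le\delta^2$,
so $\|\phi_0\|\le\delta$. By the Pythagorean theorem,
$\|\phi_{N+1}-\phi_N\|_{L^2}\le\|h(X)-\phi_N\|_{L^2}$. Lemmas~\ref{lem:budget}
and~\ref{lem:bias} give $\|\E_0s\|_{L^2}\le2\sqrt L$ and
$\|\E_{N+1}s\|_{L^2}\le3\sqrt{\lambda_N}\,b_{N+1}$. Applying Cauchy--Schwarz to each
term and using Lemma~\ref{lem:residual},
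\[
 \E\ip{s}{h(X)}\le2\delta\sqrt L+12\delta
 \Big(3\sum_{N\ge0}b_{N+1}+\sum_{j\ge0}2^{-j}\sum_{N\ge0}b_{N+1}\sqrt{I_{N+j}}\Big).
\]
For each $j$, the innermost sum is at most $\sqrt{3L}$ by Cauchy--Schwarz,
Lemma~\ref{lem:budget}, and \eqref{eq:info}. Also $\sum_Nb_{N+1}\le18\sqrt L$.
The right side is thus at most
$(2+12(54+2\sqrt3))\,\delta\sqrt L<700\,\delta\sqrt L$, contradicting
\eqref{eq:witness}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Take $C_1=6300^2$ and let $Q$ be as in Definition~\ref{def:over}. Let $\xi$ be the
weights drawn by Algorithm~\ref{alg:sample}, let $\xi'$ be an independent copy,
and write $f_\xi=\sum_i\xi_if_i$.

Fix a $\xi$ for which the conclusion fails. All $f_i$ vanish where $f_\cG$ does, so
there is an $x$ with $f_\cG(x)=1$ and $|f_\xi(x)-1|>\eps$. For this $x$, the variable
$f_{\xi'}(x)$ has mean $1$ and variance at most
\[
 \sum_{i:\,p_i<1}\frac{f_i(x)^2}{\rho\tau_i}\le\frac{Q(x)f_\cG(x)}\rho\le\frac1\rho .
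\]
By Chebyshev's inequality, $|f_{\xi'}(x)-1|\le\eps/2$ with probability at least
$1/2$. In that case $\Gamma=|f_\xi(x)-f_{\xi'}(x)|$ exceeds $\eps/2$, and
$Q(x)+f_\xi(x)+f_{\xi'}(x)\le\Gamma+4<9\Gamma/\eps$. Consequently
\begin{equation}
\label{eq:sym}
 \Big|\sum_i(\xi_i-\xi_i')f_i(x)\Big|
 >\frac\eps9\Big(Q(x)+\sum_i|\xi_i-\xi_i'|f_i(x)\Big).
\end{equation}
It therefore suffices to show that, over the choice of both $\xi$ and $\xi'$, the
probability that some $x$ satisfies \eqref{eq:sym} is at most $2e^{-L}$.

Write $Q(x)=\|\mB x\|^2$ with $\mB$ symmetric. For $j\in S_i$, the inequality
$\ip{a_j}{x}^2\le\tau_i\|\mB x\|^2$ implies that $a_j=\mB\hat a_j$, where
$\hat a_j=\mB^\dagger a_j$ satisfies $\|\hat a_j\|^2\le\tau_i$. The vectors
$\hat a_j$ lie on at most $D$ lines. Now condition on all the magnitudes
$|\xi_i-\xi_i'|$. Then $\xi-\xi'$ is distributed as $(s_i|\xi_i-\xi_i'|)_i$ with $s$
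uniform in $\{\pm1\}^k$. The $i$th magnitude is $0$ if $p_i=1$, and at most
$1/(\rho\tau_i)$ otherwise. So the functions
\[
 h_i(y)=|\xi_i-\xi_i'|\max_{j\in S_i}\ip{\hat a_j}{y}^2
\]
satisfy the hypotheses of Theorem~\ref{thm:signs} with $\delta=\rho^{-1/2}$.
With $y=\mB x$, inequality \eqref{eq:sym} reads
$|\ip{s}{h(y)}|>\frac\eps9(\|y\|^2+\sum_ih_i(y))$. Since
$700\,\delta\sqrt L\le\eps/9$, applying Theorem~\ref{thm:signs} to $s$ and to $-s$
gives the required bound $2e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hypergraph} and~\ref{thm:matrix}]
For Theorem~\ref{thm:hypergraph}, take $D=n^2$. For Theorem~\ref{thm:matrix}, take
$D=m$; we may assume $m>n$, since otherwise the input is already small enough.
Let $L=C'\log(3nD)$ for a large constant $C'$, so that $L=O(\log n)$ and
$L=O(\log m)$ in the two cases.

Compute $16n$-overestimates by Theorem~\ref{thm:over}, and run
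Algorithm~\ref{alg:sample} with $\rho=4C_1\eps^{-2}L$. The first step dominates the
running time. By Theorem~\ref{thm:sampling}, with high probability
$|f_\cH-f_\cG|\le\frac\eps2f_\cG$, which implies
$(1+\eps)^{-1}f_\cH\le f_\cG\le(1+\eps)f_\cH$ as $\eps\le1$. The number of
hyperedges kept is a sum of independent indicators with mean at most $16n\rho$.
By the Chernoff bound, it is at most $32n\rho=O(n\eps^{-2}L)$ except with
probability $e^{-16n\rho/3}$.
\end{proof}

\appendix
\section{Chaining the Euclidean Ball in the Maximum Norm}
\label{sec:gamma}

We justify the comment on \cite{LZ26} in Section~\ref{sec:related}. Let $B_2^d$ be
the Euclidean unit ball of $\R^d$. By definition,
$\gamma_2(B_2^d,\|\cdot\|_\infty)$ is the infimum of
$\sup_x\sum_N2^{N/2}\operatorname{diam}_\infty\cA_N(x)$ over admissible sequences
of partitions $\cA_N$ of $B_2^d$. Such sequences satisfy $|\cA_N|\le2^{2^N}$.

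\begin{lemma}
$\gamma_2(B_2^d,\|\cdot\|_\infty)=\Omega(\log d)$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $K$ be the largest power of two with $2^K\sum_{\ell=1}^K4^\ell\le d$. For large
$d$ we have $K\ge2$ and $K=\Theta(\log d)$. Choose disjoint blocks of coordinates
indexed by $\ell\in[K]$, where block $\ell$ consists of $4^\ell$ groups of $2^K$
coordinates each. Form a random unit vector $x$ as follows. Independently in each
group of block $\ell$, set one uniformly chosen coordinate to
$\eta_\ell=(K4^\ell)^{-1/2}$. Set all other coordinates to $0$.

A set of $\ell_\infty$-diameter less than $\eta_\ell$ is consistent with at most one
outcome of block $\ell$, so it contains $x$ with probability at most $2^{-K4^\ell}$.
Fix an admissible sequence, and define distinct integers $N_\ell$ by
$2^{N_\ell}=K4^\ell/2$. A union bound over cells gives
$\Pr[\operatorname{diam}_\infty\cA_{N_\ell}(x)<\eta_\ell]\le2^{-K4^\ell/2}$. These
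probabilities sum to less than $1$, so some $x$ satisfies
\[
 \sum_N2^{N/2}\operatorname{diam}_\infty\cA_N(x)
 \ge\sum_{\ell=1}^K2^{N_\ell/2}\eta_\ell=K/\sqrt2 .\qedhere
\]
\end{proof}

\end{document}
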